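\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,parsep=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hess}{\nabla^{2}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
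\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arccosh}{arccosh}

\title{\textbf{Sharp separation thresholds for the modes of noised mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much Gaussian noise $K$ separated classes can absorb before the modes of the noised density stop matching the classes. Let $\Delta$ be the separation and $h$ the noise level. We prove three main results. Any $K$ equally weighted atoms give exactly $K$ modes when $\Delta^2>2Kh^2$, and this constant is optimal for every $K$; in dimension $d\ge40$, $K$ can be replaced by $d+1$ however many atoms there are. Under a lower bound on the weights, the optimal window is set by just two configurations, the regular simplex and a pair of atoms; the window extends to clusters of diameter less than $2h$. For unrestricted weights the simplex is no longer extremal, and the threshold moves from $2K$ to $3K$: there are at most $K$ modes when $\Delta^2>(3K-\frac32)h^2$, whereas for every $c<3$ there can be exponentially many when $\Delta^2=cKh^2$. The constant $3$ is the kurtosis of the Gaussian law.
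\end{abstract}

\medskip
\noindent\textbf{Keywords:} Gaussian mixtures; number of modes; speciation; score-based diffusion models; kernel density estimation; moment inequalities.

\noindent\textbf{MSC 2020:} 62H30, 62G07, 60E15, 58K05.

\section{Introduction}\label{sec:intro}

A score-based diffusion model \cite{Ho2020,Song2021} is trained on noisy copies of its data. After a rescaling, such a copy has density $p^h=p_0*N(0,h^2\Id)$, where $p_0$ is the data law, and a sampler follows the score $\nabla\log p^h$ while the noise level $h$ is lowered to zero. If the data form $K$ well separated classes, then over a range of noise levels $p^h$ has one local maximum, or \emph{mode}, per class. The emergence of these modes is one of the usual signatures of \emph{speciation} \cite{Raya2023,Biroli2024}.

The correspondence between modes and classes can break down in three ways. A light class can lose its mode to a heavy neighbour. A mode can form between the classes, far from each of them. Finally, the mode of one class can split into several, even when that class is a single point. We determine the noise level at which each of these first becomes possible.

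The question is not confined to generative models. For equally weighted atoms, $p^h$ is the Gaussian kernel density estimate, whose modes are the clusters found by mean shift \cite{Cheng1995} and are counted in tests of multimodality \cite{Silverman1981}. With weights proportional to $e^{|x_k|^2/2h^2}$, the modes are the stable states of a continuous Hopfield network that stores the patterns $x_k$ \cite{Ramsauer2021}, and an extra mode is a false memory.

\emph{Related work.} Two atoms are covered by the criterion of Robertson and Fryer \cite{RobertsonFryer1969}. Duistermaat found a fourth mode at the centre of an equilateral triangle \cite{CPW2003}. Edelsbrunner, Fasy and Rote \cite{EFR2013} analysed the regular simplex and obtained about $K^{1.26}$ modes from products of triangles. For bounds on the number of modes without a separation constraint, see \cite{AEH2020,Nguyen2026,OkaharaKobayashi2026}.

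Our question comes from Bozorgnia \cite[Theorem~4.8 and Corollary~4.9]{Bozorgnia2026}. He considers $K$ clusters of radius $r\le\Delta_c/16$, with centres at least $\Delta_c$ apart, weights at least $w$, and total diameter at most $D$, where $D\ge\Delta_c$. He shows that there are exactly $K$ modes if $h\ge2r$ and
\begin{equation}\label{eq:old}
\frac{\Delta_c^2}{h^2}\ \ge\ \max\Big(21(K-1)\frac{D}{\Delta_c},\ 8\log\frac{16(K-1)D^2}{w\Delta_c^2}\Big).
\end{equation}
The recent preprint \cite{OneMode2026} also gives sufficient conditions for one mode per component. It combines a separation inequality with a certificate, made of auxiliary radii, vectors and matrices, for the mixture at hand. Its separation inequality has the same form as that of Proposition~\ref{prop:dominant}(b) below, for which we claim no novelty. Our aim is to find the extremal configurations, and with them conditions that involve only separation, dimension and weights and that cannot be improved.

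\emph{The posterior viewpoint.} At a mode, the posterior covariance of the data is at most $h^2\Id$. For well separated classes this forces one class to carry most of the posterior mass, an observation already used in \cite{Bozorgnia2026}. Our main tool uses the fourth moment as well. On the segment between two modes the posterior variance has an interior maximum, and there the posterior has zero skewness and kurtosis at most $3$. Such a law cannot put mass more than $\frac23$ on one point. Hence an atom has posterior probability above $\frac23$ at no more than one mode, whatever the other atoms and the weights may be (Theorem~\ref{thm:unique}).

\emph{Main results.} For $K$ atoms at mutual distances at least $\Delta$ we prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{Equal weights: the simplex is extremal.} If $\Delta^2>2Kh^2$, there are exactly $K$ modes, and the regular simplex shows that $2K$ is optimal (Theorem~\ref{thm:equal}). In dimension $d\ge40$ the condition $\Delta^2>2(d+1)h^2$ suffices for any number of atoms (Corollary~\ref{cor:kde}).
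\item \emph{The exact window for weights at least $w$.} There are exactly $K$ modes provided that $\Delta^2>2\min(K,d+1)h^2$ and that two atoms of weights $w$ and $1-w$ at distance $\Delta$ are still bimodal; here $d\ge2$ and $K\ge3$. Both restrictions are needed (Corollary~\ref{cor:exact}). The version for clusters (Theorem~\ref{thm:window}) contains the window \eqref{eq:old} and does not involve the diameter $D$.
\item \emph{Arbitrary weights: a jump at $3K$.} If $\Delta^2>(3K-\frac32)h^2$, there are at most $K$ modes. For odd $K\ge7$ an extra mode can occur at any separation with $\Delta^2<(3K-6)h^2$. Moreover, $2^m$ modes can occur at $\Delta^2=(3K-Cm)h^2$, where $C$ is an absolute constant (Theorem~\ref{thm:jump}).
\end{enumerate}

Section~\ref{sec:setting} sets up the problem and recalls the classical facts we use. Section~\ref{sec:local} develops the posterior estimates. Results (i) and (ii) are proved in Section~\ref{sec:window}, and (iii) in Section~\ref{sec:weights}, which relies on a polynomial constructed in Appendix~\ref{app:poly}.

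\section{Setting and problem formulation}\label{sec:setting}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\conv S$ for the convex hull of $S$, and $\preceq$ for the semidefinite order. A \emph{mode} is a local maximum, not assumed strict. It is \emph{nondegenerate} if the Hessian there is negative definite. The entropy of a probability vector $\pi$ is $\Ent(\pi):=-\sum_l\pi_l\log\pi_l$.

\subsection{Noised density and posterior identities}

Let $p_0$ be a compactly supported probability measure on $\R^d$, and let $p^h$ be the density of $p_0*N(0,h^2\Id)$. The Ornstein--Uhlenbeck marginal at time $t$ is a dilation of $p^h$ with $h^2=e^{2t}-1$, so it has the same number of modes. All our hypotheses are invariant under a common rescaling of the data and of $h$. We therefore take $h=1$ in Section~\ref{sec:local} and in all proofs, and write $p:=p^1$.

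The posterior at $y\in\R^d$ is the probability measure proportional to $e^{-|y-x|^2/2}p_0(\mathrm dx)$. We let $X$ have this law, and write $\Prob_y$, $\E_y$, $\Var_y$, $\Cov_y$ and $m(y):=\E_yX$. Differentiation under the integral gives Tweedie's formulas \cite{Efron2011},
\begin{equation}\label{eq:tweedie}
\nabla\log p(y)=m(y)-y,\qquad \Hess\log p(y)=\Cov_y(X)-\Id .
\end{equation}
More generally, $\log p(y)+\frac12|y|^2$ is a log-Laplace transform. So for a unit vector $v$, the third and fourth derivatives of $t\mapsto\log p(y+tv)$ are the third and fourth posterior cumulants of $v\cdot X$.

\subsection{Data models}

We use two models.
\begin{enumerate}[label=\textbf{(D\arabic*)},leftmargin=2.8em]
\item\label{D1} \emph{Clusters:} $p_0=\sum_{k=1}^Kw_k\nu_k$ with $K\ge2$ and $w_k>0$. The probability measures $\nu_k$ have compact supports $S_k$, with $\diam S_k\le2r$ and
$\Delta_{kl}:=\dist(\conv S_k,\conv S_l)\ge\Delta>0$ for $k\ne l$.
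\item\label{D2} \emph{Atoms:} the case $r=0$, that is, $p_0=\sum_kw_k\delta_{x_k}$ with $|x_k-x_l|\ge\Delta$ for $k\neq l$.
\end{enumerate}
Throughout, $n$ is an integer with $n\ge2$ and $n\ge\min(d,K-1)$. For $r<h$ we set
\begin{equation}\label{eq:params}
\theta:=\frac{(1-r^2/h^2)^2}{2+r^2/h^2},\qquad
L:=\max_k\ \log\sum_{l\ne k}\frac{w_l}{w_k}\exp\Big(-\frac{\Delta_{kl}^2-\Delta^2}{6h^2}\Big).
\end{equation}
For atoms, $\theta=\frac12$. The number $L$ measures the imbalance of the weights, with distant classes discounted. If all weights are at least $w$, then $L\le\log\frac{1-w}{w}$.

The two-atom case is classical \cite{RobertsonFryer1969}; see also \cite[Proposition~4.3]{Bozorgnia2026}. Two atoms at distance $\Delta$, with weights $w\le\frac12$ and $1-w$, give two modes if
\begin{equation}\label{eq:RF}
\Delta>2h\quad\text{and}\quad\log\frac{1-w}{w}<H\Big(\frac{\Delta}{2h}\Big),\qquad\text{where } H(x):=2x\sqrt{x^2-1}-2\arccosh x,
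\end{equation}
and one mode otherwise. The function $H$ increases from $0$ to $\infty$ on $[1,\infty)$. For $\Delta>2$, write $\Delta^2=(1+\mu)^2/\mu$ with $\mu\in(0,1)$. Then $\arccosh(\Delta/2)=-\frac12\log\mu$, and
\begin{equation}\label{eq:H}
H(\Delta/2)=\tfrac12\Delta^2-1-\mu+\log\mu\ \ge\ \tfrac12\Delta^2-1-\log\Delta^2,
\end{equation}
where the inequality holds because $2\log(1+\mu)\ge\mu$.

\subsection{Class odds and balanced points}

\begin{definition}
Under \ref{D1}, let $q_k(y):=\Prob_y(X\in S_k)$. The \emph{odds against class $k$} are $M_k:=(1-q_k)/q_k$. We put
\[
m_k(y):=\E_y[X\mid X\in S_k],\qquad \bar m_k(y):=\E_y[X\mid X\notin S_k],\qquad b_k:=|\bar m_k-m_k| .
\]
For $\sigma\in(0,1)$, a point $y$ is \emph{$\sigma$-balanced} for class $k$ if $y=m_k(y)+\sigma(\bar m_k(y)-m_k(y))$.
\end{definition}

By \eqref{eq:tweedie}, a critical point of $p$ is $\sigma$-balanced for class $k$ with $\sigma=1-q_k$. With $I_k(y):=\int e^{-|y-x|^2/2}\nu_k(\mathrm dx)$ we have $q_k=w_kI_k/\sum_lw_lI_l$, and
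\begin{equation}\label{eq:classderiv}
\begin{aligned}
\nabla\log I_k&=m_k-y, &\qquad \nabla m_k&=\Cov_y(X\mid X\in S_k),\\
\nabla\log M_k&=\bar m_k-m_k, & \nabla\bar m_k&=\Cov_y(X\mid X\notin S_k).
\end{aligned}
\end{equation}
Every projection of $S_k$ on a line lies in an interval of length $2r$, so $0\preceq\nabla m_k\preceq r^2\Id$.

\subsection{Problem formulation}

\begin{problem}
Find the least separation $\Delta/h$ that guarantees, for every arrangement of the classes:
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2.2em]
\item \emph{One mode per class.} $p^h$ has exactly $K$ modes, when the weights are equal or bounded below.
\item \emph{No extra modes.} $p^h$ has at most $K$ modes, when nothing is assumed about the weights. How many modes can there be just below this separation?
\end{enumerate}
\end{problem}

\section{Local structure: modes belong to classes}\label{sec:local}

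In this section \ref{D1} holds and $h=1$. The first proposition finds a dominant class at each mode. Part~(b) corresponds to the separation inequality of \cite{OneMode2026}, and its last step is the variance identity familiar from Blichfeldt's packing bound \cite{Blichfeldt1929}.

\begin{proposition}[A dominant class]\label{prop:dominant}
Let $y$ be a mode of $p$, and let $G(u):=(1+u)(1+n/u)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $k$ we have $(1-q_k)b_k^2\le1+M_k$ and $|m_k-y|=(1-q_k)b_k\le\sqrt{M_k}$ at $y$.
\item If $0<u\le1$ and $\Delta^2>G(u)$, then $M_k(y)<u$ for some $k$. In particular, if $\Delta^2>2(n+1)$, then $M_k(y)<1$ for some $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:tweedie}, $m(y)=y$ and $\Cov_y(X)\preceq\Id$.

(a) Conditioning on whether $X\in S_k$, the law of total variance gives $q_k(1-q_k)b_k^2\le1$. Both claims follow, since $1/q_k=1+M_k$.

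(b) The matrix $B:=\sum_lq_l(m_l-y)(m_l-y)^\top$ has rank at most $n$ and satisfies $B\preceq\Cov_y(X)$. Hence $\tr B\le n$. Since $m_l\in\conv S_l$, for every $k$ we have
\[
(1-q_k)\Delta^2\le\sum_lq_l|m_l-m_k|^2=\tr B+|m_k-y|^2\le n+M_k ,
\]
that is, $\Delta^2\le G(M_k)$. The function $G$ is convex, decreases on $(0,1]$, and satisfies $G(1)=G(n)=2(n+1)$. So $G\le G(u)<\Delta^2$ on $[u,n]$, and each $M_k$ is either less than $u$ or greater than $n$. If all were greater than $n$, then all $q_k<1/(n+1)$, and
\[
\tr B=\tfrac12\sum_{k,l}q_kq_l|m_k-m_l|^2\ge\tfrac12\Delta^2\Big(1-\sum_kq_k^2\Big)>\frac{n\Delta^2}{2(n+1)}>n ,
\]
a contradiction.
\end{proof}

The next theorem uses neither the separation nor the weights. For atoms, its hypothesis $M_k<\theta$ reads $q_k>\frac23$.

\begin{theorem}[At most one mode per class]\label{thm:unique}
Let $r<1$. For each $k$, at most one mode of $p$ satisfies $M_k<\theta$, and such a mode is nondegenerate.
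\end{theorem}

\begin{proof}
Put $\rho:=r^2$ and $\theta_0:=\frac12(1-\rho)^2$, so that $\theta_0=(1+\rho/2)\theta$.

\emph{Step 1.} Suppose that, at some point $y$ and for some unit vector $v$, the variable $v\cdot X$ has variance at least $1$, third cumulant zero and fourth cumulant at most zero. We claim that $M_k(y)\ge\theta_0$.

Let $U$ be $v\cdot X$ normalized to mean $0$ and variance $1$. Then $\E_yU^3=0$ and $\E_yU^4\le3$. There is $z\in\R$ such that $|U-z|\le r$ whenever $X\in S_k$. The variable $W:=(U-z)^2$ has mean $1+z^2$ and variance $\E_yU^4-1+4z^2\le2+4z^2$. Cantelli's inequality gives
\[
q_k\le\Prob_y(W\le\rho)\le\frac{2+4z^2}{2+4z^2+(1-\rho+z^2)^2}.
\]
Therefore
\[
M_k\ge\frac{(1-\rho+z^2)^2}{2+4z^2}\ge\frac{(1-\rho)^2+2z^2(1-\rho)}{2(1+2z^2)}\ge\theta_0 .
\]

\emph{Step 2.} Let $y$ be a degenerate mode, and let $v$ be a unit null vector of the Hessian. The function $t\mapsto\log p(y+tv)$ has a local maximum at $0$ with vanishing second derivative. Its third derivative there is thus zero, and its fourth is at most zero. Step~1 gives $M_k(y)\ge\theta_0\ge\theta$.

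\emph{Step 3.} Suppose that $y$ and $y+\ell v$ are modes with $M_k<\theta$, where $\ell>0$ and $|v|=1$. Put $V(t):=\Var_{y+tv}(v\cdot X)$. By \eqref{eq:tweedie}, $\int_0^\ell(V-1)\dd t=0$. By Step~2, $V(0)<1$ and $V(\ell)<1$. So $V$ has an interior maximum $t_*$, with $V(t_*)>1$, $V'(t_*)=0$ and $V''(t_*)\le0$. Step~1 gives $M_k(y+t_*v)\ge\theta_0$.

We now bound $M_k$ on the segment from above. By \eqref{eq:classderiv}, the function $t\mapsto v\cdot(m_k(y+tv)-y-tv)$ has derivative at most $-(1-\rho)$. By Proposition~\ref{prop:dominant}(a), its absolute value is below $\sqrt\theta$ at both ends. Hence $\ell\le2\sqrt\theta/(1-\rho)\le\sqrt2$. Also by \eqref{eq:classderiv}, the second derivative of $\log M_k$ along the segment is at least $-\rho$. So on the whole segment
\[
M_k<\theta e^{\rho\ell^2/8}\le\theta e^{\rho/4}\le(1+\rho/2)\theta=\theta_0 ,
\]
a contradiction.
\end{proof}

It remains to bring in the weights. A single inequality, valid at balanced points, will serve both to produce modes and to bound the odds at them.

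\begin{proposition}[Odds at balanced points]\label{prop:balanced}
Fix a class $k$ and $\sigma\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Either $p$ has a mode with $M_k<\sigma/(1-\sigma)$, or there is a $\sigma$-balanced point with $M_k\ge\sigma/(1-\sigma)$.
\item At a $\sigma$-balanced point $y$, put $\pi_l:=q_l/(1-q_k)$ for $l\ne k$, and $R^2:=\E_y[\,|X-m_k|^2\mid X\notin S_k]$. Then $R\ge\max(\Delta,b_k)$ and
\begin{align}
\log M_k&\le\sum_{l\ne k}\pi_l\log\frac{w_l}{w_k\pi_l}-\frac{R^2}{2}+\sigma b_k^2+2r(\sigma b_k+r)\label{eq:odds1}\\
&\le L-\frac{\Delta^2}{6}-\frac{R^2}{3}+\sigma b_k^2+2r(\sigma b_k+r).\label{eq:odds2}
\end{align}
\item At a mode with $M_k\le1$,
\begin{equation}\label{eq:odds3}
\log M_k-M_k\le L+2r(1+r)+1-\tfrac12\Delta^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Define
\[
g(t):=\int_{-\infty}^t\min\Big(\frac{e^u}{1+e^u},\,\sigma\Big)\dd u,\qquad \Psi:=\log(w_kI_k)+g(\log M_k).
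\]
The function $\Psi$ is $C^1$. It satisfies $\Psi\le\log\sum_lw_lI_l$, with equality where $M_k\le\sigma/(1-\sigma)$. The right-hand side equals $\log p$ up to a constant and tends to $-\infty$ at infinity, so $\Psi$ has a global maximum $y$. If $M_k(y)<\sigma/(1-\sigma)$, then $y$ is a mode of $p$. Otherwise \eqref{eq:classderiv} gives $0=\nabla\Psi(y)=m_k-y+\sigma(\bar m_k-m_k)$.

(b) Since $m_k\in\conv S_k$, we have $R^2\ge\sum_l\pi_l\Delta_{kl}^2\ge\Delta^2$, and $R\ge b_k$ by Jensen's inequality. For each $l\ne k$ we have $M_k=w_lI_l/(w_k\pi_lI_k)$. Averaging the logarithms,
\[
\log M_k=\sum_{l\ne k}\pi_l\log\frac{w_l}{w_k\pi_l}+\sum_{l\ne k}\pi_l\log I_l-\log I_k .
\]
Now $1/I_l=\E_y[e^{|y-X|^2/2}\mid X\in S_l]$. Jensen's inequality and $y-m_k=\sigma(\bar m_k-m_k)$ therefore give
\[
\sum_{l\ne k}\pi_l\log I_l\le-\tfrac12\E_y[\,|y-X|^2\mid X\notin S_k]=-\tfrac12\big(R^2-2\sigma b_k^2+\sigma^2b_k^2\big).
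\]
Every point of $S_k$ is within $\sigma b_k+2r$ of $y$, so $-\log I_k\le\frac12(\sigma b_k+2r)^2$. Adding these bounds proves \eqref{eq:odds1}. By concavity of the logarithm and the definition of $L$,
\[
\sum_{l\ne k}\pi_l\log\frac{w_l}{w_k\pi_l}\le L+\frac16\sum_{l\ne k}\pi_l(\Delta_{kl}^2-\Delta^2)\le L+\frac{R^2-\Delta^2}{6},
\]
which gives \eqref{eq:odds2}.

(c) Apply \eqref{eq:odds2} with $\sigma=1-q_k$ and $R\ge\Delta$. By Proposition~\ref{prop:dominant}(a), $\sigma b_k^2\le1+M_k$ and $\sigma b_k\le1$.
\end{proof}

\section{The \texorpdfstring{$K$}{K}-mode window}\label{sec:window}

We start with empirical measures, for which the answer takes its simplest form, and then admit unequal weights and clusters.

\subsection{Equal weights}

For two equal atoms, \eqref{eq:RF} gives two modes exactly when $\Delta^2>4h^2$. The following theorem extends this threshold to every $K$.

\begin{theorem}[The simplex is extremal]\label{thm:equal}
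Assume \ref{D2} with $K\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There is $\varepsilon_K>0$, depending only on $K$, with the following property. If $\Delta^2>(2K-\varepsilon_K)h^2$ and $x_k$ has maximal weight, then $p^h$ has a mode with $M_k<1/(K-1)$.
\item If the weights are equal and $\Delta^2>2Kh^2$, then $p^h$ has exactly $K$ modes. They are nondegenerate, and one lies within $h/\sqrt{K-1}$ of each atom.
\item For equal weights on the vertices of a regular simplex of side $\Delta$, $p^h$ has at least $K+1$ modes when $2K-\varepsilon_K<\Delta^2/h^2<2K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $u:=K-1$ and $\sigma:=1/K$. If there is no such mode, Proposition~\ref{prop:balanced}(a) yields a $\sigma$-balanced point with $M_k\ge1/u$. At that point
\[
R^2-b_k^2=\tfrac12\sum_{j,l\ne k}\pi_j\pi_l|x_j-x_l|^2\ge\tfrac12\Delta^2(1-|\pi|^2).
\]
Insert this in \eqref{eq:odds1}, and use $w_l\le w_k$, $\sigma<\frac12$ and $R\ge\Delta$. We obtain
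\begin{equation}\label{eq:entropy}
-\log u\le\Ent(\pi)-\frac{\Delta^2}{2K}\big(u-|\pi|^2\big).
\end{equation}
Let $\xi$ be the difference between $\pi$ and the uniform vector. Its entries sum to zero, so $\|\xi\|_\infty\le\frac12\|\xi\|_1$. By Pinsker's inequality,
\[
\log u-\Ent(\pi)\ge\tfrac12\|\xi\|_1^2\ge|\xi|^2=|\pi|^2-1/u .
\]
At $\Delta^2=2K$, the right-hand side of \eqref{eq:entropy} is therefore at most $\log u+1/u-u$. This is strictly less than $-\log u$, since $u-1/u>2\log u$ for $u>1$. The right-hand side of \eqref{eq:entropy} is decreasing in $\Delta^2$, with slope at most $\frac12$ in absolute value. So \eqref{eq:entropy} fails for every $\pi$ once $\Delta^2>2K-\varepsilon_K$, for a suitable $\varepsilon_K>0$.

(b) Take $n=K-1$. By Proposition~\ref{prop:dominant}(b), every mode has $M_k<1$ for some $k$. Since $L\le\log(K-1)$, inequality \eqref{eq:odds3} gives
\[
\log M_k-M_k\le\log(K-1)-(K-1)\le\log2-2<\log\tfrac12-\tfrac12 .
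\]
The function $\log M-M$ increases on $(0,1]$, so $M_k<\frac12=\theta$. By Theorem~\ref{thm:unique} there are at most $K$ modes, all nondegenerate. Part~(a) supplies a mode with $M_k<1/(K-1)$ for each $k$. These modes are distinct, because $q_k>\frac12$ at the $k$-th one. Proposition~\ref{prop:dominant}(a) bounds their distances to the atoms.

(c) At the barycentre the posterior is uniform, so the barycentre is a critical point. The posterior covariance there is $\Delta^2/(2K)$ times an orthogonal projection. By \eqref{eq:tweedie} the barycentre is a mode when $\Delta^2<2K$, as is well known \cite{CPW2003,EFR2013}. Part~(a) gives $K$ further modes.
\end{proof}

For the equilateral triangle of circumradius $1$, part~(b) gives exactly three modes for all $h^2<\frac12$. This agrees with the numerical count in \cite{Bozorgnia2026}.

\subsection{Unequal weights and clusters}

\begin{theorem}[Exactly $K$ modes]\label{thm:window}
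Assume \ref{D1} with $r<h$, and let $\theta$ and $L$ be given by \eqref{eq:params}. Suppose that
\begin{equation}\label{eq:window}
\frac{\Delta^2}{h^2}>2(n+1),\qquad \frac{\Delta^2}{h^2}\ge\frac{(1+\theta)^2}{\theta},\qquad L+\frac{2r}{h}\Big(1+\frac rh\Big)<H\Big(\frac{\Delta}{2h}\Big).
\end{equation}
Then $p^h$ has exactly $K$ modes. They are nondegenerate, and one lies within $h\sqrt\theta$ of each set $\conv S_k$.
\end{theorem}

The middle condition follows from the first when $r=0$. When $r\le h/2$ it is implied by $\Delta\ge\frac52h$.

\begin{proof}
Write $\Delta^2=(1+\mu)^2/\mu$ with $\mu\in(0,1)$. The middle condition says that $\mu\le\theta$. By \eqref{eq:H}, the last condition says that
\begin{equation}\label{eq:key}
L+2r(1+r)+1-\tfrac12\Delta^2<\log\mu-\mu .
\end{equation}

\emph{At most $K$ modes.} By Proposition~\ref{prop:dominant}(b), each mode has $M_k<1$ for some $k$. By \eqref{eq:odds3} and \eqref{eq:key}, it then has $M_k<\mu\le\theta$. Theorem~\ref{thm:unique} bounds the count and gives nondegeneracy.

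\emph{A mode for each class.} Put $\sigma:=\mu/(1+\mu)<\frac12$. Then $\sigma\Delta^2=1+\mu$ and $\sigma\Delta=\sqrt\mu<1$. Moreover $\sigma(1-\sigma)=\Delta^{-2}<\frac16$, whence $\sigma<\frac29$. Suppose that no mode has $M_k<\mu$. By Proposition~\ref{prop:balanced}(a), \eqref{eq:odds2} and $b_k\le R$, there is $R\ge\Delta$ with
\[
\log\mu\le L-\tfrac16\Delta^2-\big(\tfrac13-\sigma\big)R^2+2r(\sigma R+r).
\]
The derivative of the right-hand side in $R$ is at most $-\frac29R+\frac49$, which is negative for $R>2$. We may therefore replace $R$ by $\Delta$. This gives $\log\mu\le L-\frac12\Delta^2+1+\mu+2r(1+r)$, contrary to \eqref{eq:key}.

The $K$ modes so obtained are distinct, since $q_k>\frac12$ at the $k$-th one. Proposition~\ref{prop:dominant}(a) locates them.
\end{proof}

For atoms, \eqref{eq:window} reduces to two conditions, and each is attained by a familiar configuration.

\begin{corollary}[The exact window]\label{cor:exact}
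Fix $\Delta>0$, $n\ge2$ and $0<w\le1/(n+1)$. Let $x_w>1$ solve $H(x_w)=\log\frac{1-w}{w}$, and put
\[
h_*:=\min\Big(\frac{\Delta}{\sqrt{2(n+1)}},\ \frac{\Delta}{2x_w}\Big).
\]
Every law \ref{D2} with $\min(d,K-1)\le n$ and all weights at least $w$ has as many modes as atoms for all $h\in(0,h_*)$. No larger number than $h_*$ has this property.
\end{corollary}

\begin{proof}
For $h<h_*$, Theorem~\ref{thm:window} applies with $r=0$ and $L\le\log\frac{1-w}{w}$. The regular simplex with $n+1$ equal weights belongs to the family. By Theorem~\ref{thm:equal}(c), it has an extra mode for $h$ just above $\Delta/\sqrt{2(n+1)}$. Two atoms at distance $\Delta$ with weights $w$ and $1-w$ also belong to the family. By \eqref{eq:RF}, they have a single mode for $h\ge\Delta/(2x_w)$.
\end{proof}

\begin{remark}[Comparison with the earlier window]
Under the hypotheses accompanying \eqref{eq:old}, we may take $\Delta=\frac78\Delta_c$ and $n=\max(2,K-1)$. Then $x:=\Delta^2/h^2$ satisfies $x\ge16(K-1)$ and $x\ge6\log(16/w)$. Since $r\le h/2$, the first two conditions of \eqref{eq:window} hold. For $x\ge16$, \eqref{eq:H} gives $H(\Delta/2h)\ge x/6+\frac32$, so the third holds too. Thus Theorem~\ref{thm:window} contains that window. Its requirement $r<h$ cannot be relaxed to allow $r>h$, because a class made of two equal atoms at distance $2r$ is then bimodal by itself.
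\end{remark}

\subsection{Many atoms in a fixed dimension}

Only a limited number of separated atoms fit near a given one. Because $L$ discounts distant atoms, this removes the dependence on $K$ altogether.

\begin{corollary}[Kernel density estimates]\label{cor:kde}
Let $d\ge40$, and assume \ref{D2} with equal weights. If $\Delta^2>2(d+1)h^2$, then $p^h$ has exactly $K$ modes, all nondegenerate, whatever the value of $K$. The constant $2(d+1)$ is optimal.
\end{corollary}

\begin{proof}
Optimality is Theorem~\ref{thm:equal}(c) with $K=d+1$. For the first claim we apply Theorem~\ref{thm:window} with $n=d$. Since $\Delta$ is only a lower bound for the distances, we may take $\Delta^2$ as close to $2d+2$ as we wish.

Place $x_k$ at the origin. The open balls of radius $\Delta/2$ around the atoms are disjoint. By Jensen's inequality, the average of $e^{-|z|^2/6}$ over the ball around $x_l$ is at least $e^{-|x_l|^2/6-\Delta^2/24}$. Summing over $l$ and comparing with the integral over $\R^d$ gives
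\[
e^L\le e^{5\Delta^2/24}\,(24/\Delta^2)^{d/2}\,\Gamma(d/2+1).
\]
Now use $\Gamma(d/2+1)\le\sqrt{\pi d}\,(d/2e)^{d/2}e^{1/(6d)}$ and $\frac12\log6-\frac1{12}<0.813$. At $\Delta^2=2d+2$, the logarithm of the right-hand side is at most $0.813\,d+\frac12\log(\pi d)+\frac12$. At the same value, \eqref{eq:H} gives $H(\Delta/2)\ge d-\log(2d+2)$. The difference
\[
0.187\,d-\log(2d+2)-\tfrac12\log(\pi d)-\tfrac12
\]
exceeds $0.15$ at $d=40$ and increases from there on. By continuity of the two bounds, $L<H(\Delta/2)$ when $\Delta^2$ is slightly larger than $2d+2$.
\end{proof}

\section{Arbitrary weights}\label{sec:weights}

Without a lower bound on the weights, no separation keeps a light atom from losing its mode. It still makes sense to ask when there are no \emph{extra} modes. Theorem~\ref{thm:equal} suggests the threshold $2K$, and indeed Proposition~\ref{prop:dominant} shows that for $\Delta^2>2Kh^2$ every mode is within distance $h$ of an atom. However, many modes can crowd around the same atom.

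\begin{theorem}[The threshold $3K$]\label{thm:jump}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{(No extra modes.)} Under \ref{D1}, if $r<h$ and $\Delta^2>(1+\theta)(1+n/\theta)h^2$, then $p^h$ has at most $K$ modes, all nondegenerate. For atoms the condition is $\Delta^2>(3n+\frac32)h^2$. In particular, for $K\ge3$ atoms in any dimension, $\Delta^2>(3K-\frac32)h^2$ suffices.
\item \emph{(One extra mode.)} Let $K\ge7$ be odd and $0<\Delta^2<(3K-6)h^2$. There is a law \ref{D2} with $K$ atoms in $\R^{K-2}$ for which $p^h$ has at least $K+1$ modes.
\item \emph{(Exponentially many modes.)} Let $m\ge1$ be an integer and $0<\Delta^2\le(3K-6000m)h^2$. There is a law \ref{D2} with $K$ atoms, in some dimension, for which $p^h$ has at least $2^m$ nondegenerate modes.
\end{enumerate}
\end{theorem}

So at $\Delta^2=cKh^2$ there are at most $K$ modes if $c\ge3$, while there can be $2^{\lfloor(3-c)K/6000\rfloor}$ if $0<c<3$. In~(b) we may take $n=K-2$. Hence, for odd $n\ge5$, the bound $3n+\frac32$ in~(a) cannot be lowered below $3n$. We have not tried to optimize the constant $6000$.

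\begin{proof}[Proof of Theorem~\ref{thm:jump}(a)]
Apply Proposition~\ref{prop:dominant}(b) with $u=\theta$, and then Theorem~\ref{thm:unique}.
\end{proof}

\subsection{Separating the atoms}

The examples are built in two stages. We first create the modes with no regard for separation, keeping posterior mass close to $\frac23$ on one atom. We then replace every other atom by a large regular simplex in new dimensions, whose central mode takes over the role of that atom.

\begin{proposition}[Lifting]\label{prop:lift}
Let $\lambda=\sum_{j=0}^J\lambda_j\delta_{x_j}$ be a probability measure on $\R^k$ with all $\lambda_j>0$, and put
\[
F_\lambda(y):=\log\sum_j\lambda_je^{x_j\cdot y}-\tfrac12|y|^2,\qquad \lambda_j(y):=\frac{\lambda_je^{x_j\cdot y}}{\sum_i\lambda_ie^{x_i\cdot y}} .
\]
Given $R>0$ and integers $n_1,\dots,n_J\ge1$, there is a law $p_0$ on $\R^k\times\R^{n_1}\times\dots\times\R^{n_J}$, with $1+\sum_j(n_j+1)$ atoms, such that:
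\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the squared distances between its atoms are at least $R^2+\min(R^2,\min_{j\ge1}|x_j-x_0|^2)$;
\item if $y$ is a nondegenerate local maximum of $F_\lambda$ and $\lambda_j(y)R^2<n_j$ for all $j\ge1$, then $(y,0)$ is a nondegenerate mode of $p^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\tilde\lambda$ give mass $\lambda_0$ to $(x_0,0)$. For $j\ge1$, let it give mass $\lambda_j/(n_j+1)$ to each point $(x_j,z)$, where $z$ runs over the vertices of a centred regular simplex of circumradius $R$ in the factor $\R^{n_j}$. Take $p_0$ proportional to $e^{|x|^2/2}\tilde\lambda(\mathrm dx)$. Any two distinct vectors $z$ have nonpositive inner product, which gives~(i).

The posterior at $(y,0)$ gives total mass $\lambda_j(y)$ to the $j$-th simplex and is uniform on it. Its mean is thus $(y+\nabla F_\lambda(y),0)$. Its covariance is block diagonal, with blocks $\Id+\Hess F_\lambda(y)$ and $\lambda_j(y)(R^2/n_j)\Id_{n_j}$ for $j\ge1$. Now~(ii) follows from \eqref{eq:tweedie}.
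\end{proof}

The lift uses about $(1-\lambda_0)R^2$ atoms. This is how the mass $\frac23$ turns into the separation $R^2\approx3K$. The measure used next is a perturbation of the law with masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$. That law gives equality in Step~1 of Theorem~\ref{thm:unique}. It is the three-point Gauss--Hermite rule, and the splitting of its maximum is the classical tricritical behaviour of the mean-field spin-one model \cite{BEG1971}.

\begin{proof}[Proof of Theorem~\ref{thm:jump}(b)]
Write $K=2i+3$, so that $3K-6=3+6i$. Since $3K-6>2K$, we may increase $\Delta$ so that $2K<\Delta^2<3K-6$. Choose $s\in(\frac13,\frac12)$ and $R>0$ with
\[
R^2<2i/s,\qquad R^2+1/s>\Delta^2 .
\]
In particular $R^2>3>1/s$. Let $\lambda:=(1-s)\delta_0+\frac s2(\delta_a+\delta_{-a})$ on $\R$, with $x_0=0$. Then
\[
\frac{F_\lambda'(y)}{y}=(sa^2-1)-\frac{sa^4(3s-1)}{6}\,y^2+O(y^4),
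\]
and this expression is analytic in $(a,y^2)$ near $y=0$. By the implicit function theorem, for $sa^2$ slightly larger than $1$ the function $F_\lambda$ has two nondegenerate local maxima $\pm y_a$, and $y_a\to0$ as $sa^2\downarrow1$.

Apply Proposition~\ref{prop:lift} with $n_1=n_2=i$. Since $sR^2/2<i$, both maxima lift to modes when $sa^2$ is close enough to $1$. At both of them the central atom has posterior probability close to $1-s>\frac12$. The lifted law has $K$ atoms in $\R^{K-2}$, with squared distances at least $R^2+1/s>\Delta^2$.

The $K-1$ outer atoms have equal weights. The ratio of this weight to that of the central atom is
\[
\frac{s\,e^{(a^2+R^2)/2}}{(K-1)(1-s)}\ge\frac{e^K}{2(K-1)}>1 .
\]
By Theorem~\ref{thm:equal}(a), each outer atom has a mode at which its posterior probability exceeds $\frac12$. This makes $K+1$ distinct modes.
\end{proof}

\subsection{Exponentially many modes}

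When one atom has posterior mass close to $\frac23$, there is very little room for negative fourth cumulants. We use a negative fourth cumulant in a single direction. The cumulants of order at most three can still be perturbed freely, and the next proposition shows that this is enough. It is proved in Appendix~\ref{app:poly}.

\begin{proposition}\label{prop:poly}
For every $m\ge1$ there is a polynomial $C_m$ on $\R^{2m-1}$ of degree at most $3$, with at most $7m$ monomials of degree $2$ or $3$, such that $P_m(u):=-u_1^4+C_m(u)$ has at least $2^m$ nondegenerate local maxima in $\{|u_1|<2\}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:jump}(c)]
Put $k:=2m-1$ and write $C_m=\sum_\alpha c_\alpha u^\alpha$. Let $\mathcal A$ be the set of multi-indices $\alpha$ of order $|\alpha|\in\{2,3\}$ with $c_\alpha\ne0$. Fix $s\in(\frac13,\frac12)$ with $s\Delta^2\le\frac13\Delta^2+1$.

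\emph{Step 1: a flat measure.} For $\alpha\in\mathcal A$, let $Q_\alpha$ be the set of $x\in\{-2,\dots,2\}^k$ such that $x_i=0$ whenever $\alpha_i=0$. Each $Q_\alpha$ has at most $125$ points, so their union $Q$ has at most $875m$. For small $\varepsilon>0$ put
\[
\lambda^0:=(1-s)\delta_0+\varepsilon\sum_{x\in Q\setminus\{0\}}\delta_x+\sum_{i=1}^k\frac{s_i}{2}\big(\delta_{a_ie_i}+\delta_{-a_ie_i}\big).
\]
Here $s_i:=\varepsilon$ for $i\ge2$, the number $s_1$ is chosen to make the total mass $1$, and $a_i>0$ is chosen to give the $i$-th coordinate variance $1$.

The measure $\lambda^0$ is invariant under sign changes of the coordinates. So it has mean zero, covariance $\Id$ and vanishing third moments. As $\varepsilon\to0$, the fourth moment of its first coordinate tends to $1/s<3$. We fix $\varepsilon$ so small that
\[
\kappa:=\frac1{24}\Big(3-\int x_1^4\,\lambda^0(\mathrm dx)\Big)>0 .
\]
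Apart from the origin, $\lambda^0$ has $J\le875m+2k\le900m$ atoms. Their masses $\lambda^0_1,\dots,\lambda^0_J$ add up to $s$.

\emph{Step 2: prescribing the low cumulants.} By the Vandermonde determinant, there are signed measures $\tau_0=\delta_0,\tau_1,\tau_2,\tau_3$ on $\{-2,\dots,2\}$ with $\int t^j\,\tau_i(\mathrm dt)=\delta_{ij}$ for $0\le i,j\le3$. For $\alpha\in\mathcal A$, the product $\tau_\alpha:=\bigotimes_i\tau_{\alpha_i}$ is supported in $Q_\alpha$, and $\int x^\beta\,\tau_\alpha(\mathrm dx)=\delta_{\alpha\beta}$ whenever $|\beta|\le3$.

Define the weighted degree $\langle\alpha\rangle:=\alpha_1+\frac76\sum_{i\ge2}\alpha_i$. It is at most $\frac72$ if $|\alpha|\le3$. It exceeds $4$ if $|\alpha|\ge4$ and $\alpha\ne4e_1$. For small $\eta>0$,
\[
\lambda^0+\kappa\sum_{\alpha\in\mathcal A}\alpha!\,c_\alpha\,\eta^{4-\langle\alpha\rangle}\,\tau_\alpha
\]
is a centred probability measure with the same support as $\lambda^0$. Being centred, it has cumulants of orders $2$ and $3$ equal to its moments. Let $\lambda^\eta$ be its translate by the vector with coordinates $\kappa c_{e_i}\eta^{4-\langle e_i\rangle}$. Writing $\gamma^\eta_\alpha$ for the cumulants of $\lambda^\eta$, we obtain
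\[
F_{\lambda^\eta}(y)=\kappa\sum_{1\le|\alpha|\le3}c_\alpha\eta^{4-\langle\alpha\rangle}y^\alpha+\sum_{|\alpha|\ge4}\frac{\gamma^\eta_\alpha}{\alpha!}\,y^\alpha .
\]

\emph{Step 3: rescaling.} For small $\eta$, the functions $F_{\lambda^\eta}$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $0$. Also $\gamma^\eta_{4e_1}/24\to-\kappa$ as $\eta\to0$. Hence
\[
\eta^{-4}F_{\lambda^\eta}\big(\eta u_1,\eta^{7/6}u_2,\dots,\eta^{7/6}u_k\big)\longrightarrow\kappa\big(P_m(u)-P_m(0)\big)
\]
in $C^2$ on compact sets. Nondegenerate maxima are stable under $C^2$-small perturbations. So for small $\eta$ the function $F_{\lambda^\eta}$ has $2^m$ distinct nondegenerate local maxima. They tend to $0$ with $\eta$, and therefore the tilted masses $\lambda^\eta_j(y)$ at each of them tend to $\lambda^0_j$.

\emph{Step 4: lifting.} Apply Proposition~\ref{prop:lift} to $\lambda^\eta$, with $x_0$ the translate of the origin, $R:=\Delta$ and $n_j:=\lfloor\lambda^0_j\Delta^2\rfloor+1$. Since $n_j>\lambda^0_j\Delta^2$, all $2^m$ maxima lift to nondegenerate modes when $\eta$ is small. The atoms are at least $\Delta$ apart, and their number is at most
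\[
1+s\Delta^2+2J\le\tfrac13\Delta^2+2+1800m\le K .
\]
If there are fewer than $K$, add distant atoms with weights so small that the $2^m$ nondegenerate modes persist.
\end{proof}

\begin{remark}[Three ways to leave the window]
For atoms, the three failures listed in the introduction set in at three different values of $\Delta^2/h^2$. An atom of weight $w$ can lose its mode at $4x_w^2$, which is asymptotic to $2\log(1/w)$ as $w\to0$. A mode far from all atoms can form below $2(n+1)$. The mode of a single atom can split below $3n+O(1)$. By Theorem~\ref{thm:window}, splitting can occur above $2(n+1)$ only if $L\ge H(\Delta/2h)$. By \eqref{eq:H}, this requires a weight that is exponentially small in $n$, which is why the third threshold does not appear in Corollary~\ref{cor:exact}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have located the edge of the $K$-mode window for atomic data. For equal weights it lies at $\Delta^2=2Kh^2$ and is attained by the regular simplex. For weights bounded below, it is attained either by the simplex or by a pair of atoms, and the diameter of the data plays no role. For unrestricted weights, extra modes are excluded down to $\Delta^2=(3K+O(1))h^2$, and below that their number can grow exponentially in the deficit. All three results rest on the fact that an atom cannot have posterior probability above $\frac23$ at two different modes.

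Some constants remain open. For odd $K\ge7$ we have only placed the last threshold between $3K-6$ and $3K-\frac32$. We do not know the smallest dimension in which Corollary~\ref{cor:kde} holds. For clusters, we do not claim that the dependence on $r/h$ in Theorems~\ref{thm:window} and~\ref{thm:jump}(a) is optimal.

\appendix
\section{A quartic with exponentially many maxima}\label{app:poly}

We prove Proposition~\ref{prop:poly}. The idea of nesting valleys along the Chebyshev map is taken from Nesterov's Chebyshev--Rosenbrock function; see \cite{GO2012}. That function needs a new quartic monomial for each level of nesting. Here an auxiliary variable at each level reduces all but one of them to cubics.

We use the following elementary fact. Let $A(a,b)$ and $g(a)$ be smooth, with $a\in\R^j$ and $b\in\R$. Let $a_0$ be a nondegenerate local maximum of $a\mapsto A(a,g(a))$. Then for small $\varepsilon>0$ the function
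\[
-(b-g(a))^2+\varepsilon A(a,b)
\]
has a nondegenerate local maximum, which tends to $(a_0,g(a_0))$ as $\varepsilon\to0$. To see this, put $c:=b-g(a)$ and $\tilde A(a,c):=A(a,g(a)+c)$. The critical points solve $\nabla_a\tilde A=0$ and $2c=\varepsilon\,\partial_c\tilde A$, and the implicit function theorem applies to this system at $(a,c,\varepsilon)=(a_0,0,0)$. In the Hessian, the $cc$ entry is $-2+O(\varepsilon)$, and its Schur complement is $\varepsilon\nabla_a^2\tilde A+O(\varepsilon^2)$. So the Hessian is negative definite for small $\varepsilon>0$.

We now argue by induction, starting from $P_1(u_1):=-(u_1^2-1)^2$. Given $P_m$, call its first variable $y$ and the others $u'$, so that $P_m=-y^4+C_m(y,u')$. Introduce two new variables $x$ and $z$, and set
\begin{align*}
A&:=C_m(y,u')-yz^2+2y^3,\\
B&:=-z^2+2xyz-y^3-2y^2+\varepsilon_1A,\\
P_{m+1}&:=-(y-x^2+2)^2+\varepsilon_2B .
\end{align*}
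Then $P_{m+1}+x^4$ has degree at most $3$. Its monomials of degree $2$ or $3$ are among those of $C_m$ and the seven monomials $x^2$, $y^2$, $z^2$, $x^2y$, $xyz$, $y^3$, $yz^2$.

On the set $y=x^2-2$ we have $x^2y^2=y^3+2y^2$, and hence $B=-(z-xy)^2+\varepsilon_1A$. If in addition $z=xy$, then $yz^2=y^4+2y^3$, and hence $A=P_m(x^2-2,u')$. Each nondegenerate local maximum $(y,u')$ of $P_m$ with $|y|<2$ gives two nondegenerate local maxima of this last function, at $x=\pm\sqrt{y+2}$, and both satisfy $0<|x|<2$.

Apply the fact above with $b=z$. For small $\varepsilon_1>0$, the restriction of $B$ to $y=x^2-2$ then has at least $2^{m+1}$ nondegenerate local maxima with $|x|<2$. Fix such an $\varepsilon_1$, and apply the fact again with $b=y$. For small $\varepsilon_2>0$, the same conclusion holds for $P_{m+1}$. Taking $x$ as the new first variable completes the induction.\qed

\begin{thebibliography}{99}\small

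\bibitem{AEH2020} C.~Am\'endola, A.~Engstr\"om and C.~Haase, Maximum number of modes of Gaussian mixtures, \emph{Inf. Inference} 9 (2020), 587--600.

\bibitem{Biroli2024} G.~Biroli, T.~Bonnaire, V.~de~Bortoli and M.~M\'ezard, Dynamical regimes of diffusion models, \emph{Nat. Commun.} 15 (2024), 9957.

\bibitem{Blichfeldt1929} H.~F.~Blichfeldt, The minimum value of quadratic forms, and the closest packing of spheres, \emph{Math. Ann.} 101 (1929), 605--608.

\bibitem{BEG1971} M.~Blume, V.~J.~Emery and R.~B.~Griffiths, Ising model for the $\lambda$ transition and phase separation in He$^3$--He$^4$ mixtures, \emph{Phys. Rev. A} 4 (1971), 1071--1077.

\bibitem{Bozorgnia2026} F.~Bozorgnia, Speciation in score-based diffusion as a partition problem, arXiv:2611.39479.

\bibitem{CPW2003} M.~\'A.~Carreira-Perpi\~n\'an and C.~K.~I.~Williams, An isotropic Gaussian mixture can have more modes than components, technical report, University of Edinburgh, 2003.

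\bibitem{Cheng1995} Y.~Cheng, Mean shift, mode seeking, and clustering, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 17 (1995), 790--799.

\bibitem{EFR2013} H.~Edelsbrunner, B.~T.~Fasy and G.~Rote, Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions, \emph{Discrete Comput. Geom.} 49 (2013), 797--822.

\bibitem{Efron2011} B.~Efron, Tweedie's formula and selection bias, \emph{J. Amer. Statist. Assoc.} 106 (2011), 1602--1614.

\bibitem{GO2012} M.~G\"urb\"uzbalaban and M.~L.~Overton, On Nesterov's nonsmooth Chebyshev--Rosenbrock functions, \emph{Nonlinear Anal.} 75 (2012), 1282--1289.

\bibitem{Ho2020} J.~Ho, A.~Jain and P.~Abbeel, Denoising diffusion probabilistic models, \emph{NeurIPS}, 2020.

\bibitem{OneMode2026} \emph{Likelihood estimation of Gaussian mixtures with one mode per component}, arXiv:2612.40592.

\bibitem{Nguyen2026} H.~D.~Nguyen, Bounds on the number of modes of a Gaussian mixture density, arXiv:2605.15531.

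\bibitem{OkaharaKobayashi2026} R.~Okahara and K.~Kobayashi, Three homoscedastic Gaussian components have at most four modes, arXiv:2610.15369.

\bibitem{Ramsauer2021} H.~Ramsauer et al., Hopfield networks is all you need, \emph{ICLR}, 2021.

\bibitem{Raya2023} G.~Raya and L.~Ambrogioni, Spontaneous symmetry breaking in generative diffusion models, \emph{NeurIPS}, 2023.

\bibitem{RobertsonFryer1969} C.~A.~Robertson and J.~G.~Fryer, Some descriptive properties of normal mixtures, \emph{Skand. Aktuarietidskr.} (1969), 137--146.

\bibitem{Silverman1981} B.~W.~Silverman, Using kernel density estimates to investigate multimodality, \emph{J. Roy. Statist. Soc. Ser. B} 43 (1981), 97--99.

\bibitem{Song2021} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole, Score-based generative modeling through stochastic differential equations, \emph{ICLR}, 2021.

\end{thebibliography}

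\end{document}
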